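\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{The worst-case sensitivity of the TRish algorithm\\ to its hyper-parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity of the trust-region-ish algorithm TRish to its hyper-parameters was studied experimentally in \cite{BMR}. We determine its worst case on smooth convex problems, for steplengths at which gradient descent is nonexpansive. With exact gradients, $K$ iterations can amplify a change in the steplength, in the upper normalization threshold, or in the initial iterate by a factor $\exp(\Theta(K^{3/5}))$. The upper bound holds in every dimension and the lower bound in dimension three. The amplification stops when the two runs are about one trust-region radius apart, and this scale is attained. Gradient clipping is included as a special case. With mini-batch gradients the amplification can be exponential in $K$, even if the inner product and orthogonality tests are always passed with arbitrarily small tolerances.
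\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x)=\frac1N\sum_{i=1}^N F_i(x),
\end{equation}
with smooth convex terms $F_i$, and the algorithm TRish of Curtis, Scheinberg and Shi \cite{CSS}. TRish has three hyper-parameters $\alpha,\gamma_1,\gamma_2$. It takes a normalized step of length $\alpha$ when the norm of the gradient estimate lies in $[1/\gamma_1,1/\gamma_2]$, and a stochastic gradient step otherwise.

Bellavia, Morini and Rebegoldi \cite{BMR} regard the tuning of these parameters as the chief drawback of the method. They combine TRish with the sampling tests of \cite{BBN}, call the result TRish\_AS, and observe on a grid of parameter values that it is less sensitive. Their convergence theorems, like those in \cite{CSS,CS}, concern a single run. We ask the corresponding question about two runs: \emph{how far apart can two runs of TRish end if their hyper-parameters are almost equal?}

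For gradient descent the answer is classical. A short gradient step on a smooth convex function is nonexpansive, so perturbations add up and are never amplified; the stability theory of \cite{HRS} rests on this fact. Attia and Koren \cite{AK} showed that Nesterov's method can amplify a change of the initial point exponentially in the number of iterations, and exponential amplification was recently proved for mirror descent \cite{VSSK}. These two papers are the closest to ours in the question they ask. The effect of non-affine gradient aggregation, including clipping, on stability is studied in \cite{BLGB}, and \cite{SGT} measures steplength sensitivity by the deterioration of convergence bounds. For TRish, and for clipped or normalized gradient descent, we know of no earlier result that determines the growth of the amplification with the number of iterations.

We show that TRish lies strictly between the nonexpansive and the exponential behaviour. If $\nabla F$ is $L$-Lipschitz, $\alpha\gamma_1L\le1$ and exact gradients are used, then for large $K$ the logarithm of the worst-case amplification over $K$ iterations is, up to absolute constants,
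\begin{equation}\label{EK}
\cE_K=\Big(1-\frac{\gamma_2}{\gamma_1}\Big)^{2/5}(\alpha\gamma_1LK)^{3/5}.
\end{equation}
This growth is attained by perturbing $\alpha$, $\gamma_2$ or the initial iterate, whereas a perturbation of $\gamma_1$ is never amplified. We also prove that the amplification saturates when the runs are at a distance of order $\alpha$, and that arbitrarily small sampling noise can raise the power of $K$ from $3/5$ to $1$.

Section \ref{sec2} recalls the algorithm and contains the upper bounds. Section \ref{sec3} gives the matching example. Mini-batch gradients and TRish\_AS are treated in section \ref{sec4}, and section \ref{sec5} concludes.

{\bf Notation.} Norms are Euclidean unless they carry a subscript, $e_1,e_2$ are the first two coordinate vectors, and $\ii$ is the imaginary unit. We write $\Ek$ for the expectation given the history up to $x_k$.

\section{The algorithm and sensitivity results}\label{sec2}
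Given $\alpha>0$, $0\le\gamma_2<\gamma_1$ and an estimate $g_k$ of $\nabla F(x_k)$, TRish sets
\begin{equation}\label{step}
x_{k+1}=x_k-\eta(\|g_k\|)\,g_k,\qquad
\eta(r)=\begin{cases}
\alpha\gamma_1, & r<1/\gamma_1\quad\text{(Case 1)},\\
\alpha/r, & 1/\gamma_1\le r\le1/\gamma_2\quad\text{(Case 2)},\\
\alpha\gamma_2, & r>1/\gamma_2\quad\text{(Case 3)}.
\end{cases}
\end{equation}
The choice $\gamma_2=0$ gives gradient clipping \cite{KHS}. We write $r_k=\|g_k\|$, $\eta_k=\eta(r_k)$ and, in Case 2, $u_k=g_k/r_k$. We also set
\[
c=\alpha\gamma_1L,\qquad \lambda=1-\gamma_2/\gamma_1,\qquad\text{so that}\qquad \cE_K=\lambda^{2/5}(cK)^{3/5}.
\]

\begin{ass}\label{A}
Each $F_i$ is convex and bounded below, $\nabla F_i$ is $L$-Lipschitz, and $c\le1$.
\end{ass}
The steplength conditions of \cite[Theorems 2.2 and 2.3]{BMR} imply $c\le1$. By \cite[Theorem 2.1.5]{Nes}, for all $x,y$,
\begin{gather}
F(y)\ge F(x)+\nabla F(x)^T(y-x)+\tfrac1{2L}\|\nabla F(y)-\nabla F(x)\|^2,\label{smooth}\\
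\|\nabla F(y)-\nabla F(x)\|^2\le L(\nabla F(y)-\nabla F(x))^T(y-x).\label{coco}
\end{gather}
Replacing $F$ by $\gamma_1F(\alpha\,\cdot)/\alpha$ and $x_k$ by $x_k/\alpha$ turns $(\alpha,\gamma_1,\gamma_2,L)$ into $(1,1,1-\lambda,c)$. We call these the \emph{scaled variables}.

In this section and the next, $g_k=\nabla F(x_k)$. We compare $\{x_k\}$ with a \emph{perturbed run} $\{y_k\}$ of TRish, which starts from $y_0$ and in which each hyper-parameter is multiplied by a factor in $[1-\delta,1]$. Allowing only decreases loses nothing, since two triples can be compared through their componentwise minimum. The function $\tilde\eta$ of the perturbed run satisfies
\begin{equation}\label{etas}
(1-2\delta)\eta\le\tilde\eta\le\eta .
\end{equation}
We measure the perturbation by
\[
\Delta=\|x_0-y_0\|+2\delta K\alpha\Gamma,\qquad
\Gamma=\max\{1,\ \gamma_1\|\nabla F(x_0)\|,\ \gamma_1\|\nabla F(y_0)\|\}.
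\]
For gradient descent with steplength $\alpha\gamma_1$, nonexpansiveness gives $\|x_K-y_K\|\le\Delta$. The \emph{amplification} is the ratio $\|x_K-y_K\|/\Delta$.

The first lemma says that a run can change direction only by losing gradient norm.

\begin{lem}\label{lem:turn}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item Let $g=\nabla F(x)$, $0<t\le1/L$ and $g^+=\nabla F(x-tg)$. Then $\|g^+\|\le\|g\|$ and
\begin{equation}\label{decr}
\tfrac t2(\|g\|^2+\|g^+\|^2)\le F(x)-F(x-tg)\le t\|g\|^2 .
\end{equation}
In particular, $\{r_k\}$ is nonincreasing.
\item If the steps $i,\dots,j-1$ are in Case 2 and $r_j>0$, then
\begin{equation}\label{turn}
\sum_{k=i}^{j-1}\|u_k-u_i\|^2\le2(j-i)\log(r_i/r_j).
\end{equation}
\end{enumerate}
\end{lem}
{\bf Proof.} 1. Convexity gives the upper bound in \eqref{decr}. By \eqref{smooth} and $t\le1/L$, the decrease is at least $tg^Tg^++\frac t2\|g-g^+\|^2$, which is the lower bound. Together they give $\|g^+\|\le\|g\|$.

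2. By \eqref{decr}, step $k$ decreases $F$ by at least $\eta_kr_kr_{k+1}\ge\alpha r_j$. Hence
\[
\alpha(j-i)r_j\le F(x_i)-F(x_j)\le g_i^T(x_i-x_j)=\alpha r_i\sum_{k=i}^{j-1}u_i^Tu_k .
\]
The left-hand side of \eqref{turn} is therefore at most $2(j-i)(1-r_j/r_i)$, and $1-r_j/r_i\le\log(r_i/r_j)$. $\Box$
\vskip5pt

The second lemma concerns the derivative of a normalized step, which leaves the component of a perturbation along the gradient unchanged. We give this component a large weight. For a unit vector $v$ and $0<\psi\le1$, let
\[
\|d\|_v^2=\|d\|^2+\psi^{-2}(v^Td)^2 .
\]
For two unit vectors $v,v'$, the triangle inequality gives
\begin{equation}\label{switch}
\|d\|_{v'}\le(1+\|v-v'\|/\psi)\,\|d\|_v .
\end{equation}

\begin{lem}\label{lem:lin}
Let $u,v$ be unit vectors, $0<\eta L\le\bar c\le1$, $\|h\|^2\le Lh^Td$ and $d^+=d-\eta(I-uu^T)h$. Then
\begin{equation}\label{lin}
\|d^+\|\le e^{\bar c/4}\|d\|,\qquad
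\|d^+\|_v\le\exp\Big(\frac{\bar c\psi^2}4+\frac{\bar c\|u-v\|^2}{\psi^2}\Big)\|d\|_v .
\end{equation}
\end{lem}
{\bf Proof.} Write $h=pu+q$ with $q\perp u$. Then
\[
q^Td\ge(p^2+\|q\|^2)/L-p\,u^Td\ge\|q\|^2/L-L(u^Td)^2/4 .
\]
Expanding $\|d-\eta q\|^2$ and using $2/(\eta L)-1\ge1/\bar c$, we get
\begin{equation}\label{basic}
\|d^+\|^2+\|\eta q\|^2/\bar c\le\|d\|^2+\tfrac{\bar c}2(u^Td)^2,
\end{equation}
which gives the first claim. Let $\beta=\|u-v\|$. Since $q\perp u$, we have $|v^Td^+|\le|v^Td|+\beta\|\eta q\|$. Also $|u^Td|\le|v^Td|+\beta\|d\|$. By the Cauchy--Schwarz inequality,
\[
\frac{(v^Td^+)^2}{\psi^2}\le\Big(1+\frac{\bar c\beta^2}{\psi^2}\Big)\Big(\frac{(v^Td)^2}{\psi^2}+\frac{\|\eta q\|^2}{\bar c}\Big),
\qquad (u^Td)^2\le(\psi^2+\beta^2)\|d\|_v^2 .
\]
With \eqref{basic} this yields
$\|d^+\|_v^2\le(1+\bar c\beta^2/\psi^2)\big(1+\frac{\bar c}2(\psi^2+\beta^2)\big)\|d\|_v^2$.
The second claim follows because $\psi\le1$. $\Box$
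\vskip5pt

The first bound in \eqref{lin} limits the amplification to $e^{cK/4}$. We improve on this by using the second bound, with $v$ frozen over blocks of iterations.

\begin{thm}\label{thm:upper}
Let Assumption \ref{A} hold. Then, for every $n$ and $K$,
\[
\|x_K-y_K\|\le\Lambda_K\Delta,\qquad \Lambda_K=2\sqrt{1+cK}\,\exp(110\,\cE_K).
\]
\end{thm}
{\bf Proof.} Let $\Phi$ be the map $x_k\mapsto x_{k+1}$. It suffices to show that $\Phi^K$ is $\Lambda_K$-Lipschitz for every $K$. Indeed, $\Lambda_K$ increases with $K$, Lemma \ref{lem:turn} and \eqref{etas} give $\|\Phi(y_k)-y_{k+1}\|\le2\delta\alpha\Gamma$, and
\[
x_K-y_K=\Phi^K(x_0)-\Phi^K(y_0)+\sum_{k=0}^{K-1}\big[\Phi^{K-1-k}(\Phi(y_k))-\Phi^{K-1-k}(y_{k+1})\big].
\]

Let the initial point move along a segment with parameter $t$. Then $x_k,g_k,\eta_k$ are Lipschitz in $t$, and all are differentiable at almost every $t$. Fix such an interior $t$, and let $d_k,h_k$ be the derivatives of $x_k,g_k$. We must prove $\|d_K\|\le\Lambda_K\|d_0\|$. By \eqref{coco}, $\|h_k\|^2\le Lh_k^Td_k$. If $r_k\notin(1/\gamma_1,1/\gamma_2)$, then $\eta_k$ has an extremum at $t$, so $d_{k+1}=d_k-\eta_kh_k$ and $\|d_{k+1}\|\le\|d_k\|$. The other steps are consecutive, since $r_k$ is monotone, and satisfy
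\[
d_{k+1}=d_k-\eta_k(I-u_ku_k^T)h_k .
\]

Consider a stretch of such steps on which $\eta_kL\le\bar c\le1$ and $\log r_k$ varies by at most $2\lambda$. Put $\tau=\bar cK$ and $\cE=\lambda^{2/5}\tau^{3/5}$. We claim that over this stretch $\|d_k\|$ grows at most by the factor
\begin{equation}\label{stretch}
\min\big\{e^{\tau/4},\ \sqrt{1+\tau}\;e^{25\cE+1/2}\big\}.
\end{equation}
The first bound follows from \eqref{lin}, and it implies the second if $\tau\le1$. For $\tau>1$ take
\[
\psi=\max\{(\lambda/\tau)^{1/5},\tau^{-1/2}\}\le1,\qquad m=\lceil1/(\bar c\psi)\rceil\le2/(\bar c\psi).
\]
Set aside the last step of the stretch, at the cost of a factor $e^{1/4}$. Split the others into consecutive blocks $B_j$ with lengths in $[m,2m]$, or take a single block if there are fewer than $m$ steps. Let $v_j$ be the first direction $u_k$ in $B_j$, and let $\ell_j$ be the decrease of $\log r_k$ caused by the steps in $B_j$. Then $\sum_j\ell_j\le2\lambda$, and \eqref{turn} gives
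\[
\sum_j\sum_{k\in B_j}\|u_k-v_j\|^2\le8m\lambda .
\]
Now apply \eqref{turn} to $B_j\cup B_{j+1}$ and to $B_{j+1}$. The mean squares over $k\in B_{j+1}$ of $\|u_k-v_j\|$ and $\|u_k-v_{j+1}\|$ are at most $6(\ell_j+\ell_{j+1})$ and $2\ell_{j+1}$, respectively. Hence
\[
\|v_j-v_{j+1}\|\le4\sqrt{\ell_j+\ell_{j+1}},\qquad
\sum_j\|v_j-v_{j+1}\|\le8\sqrt{K\lambda/m}\le8\sqrt{\tau\lambda\psi}.
\]
Measure $d_k$ by $\|\cdot\|_{v_j}$ during block $B_j$. By \eqref{lin} and \eqref{switch}, the logarithm of this quantity increases in total by at most
\[
\frac{\tau\psi^2}4+\frac{16\lambda}{\psi^3}+8\sqrt{\frac{\tau\lambda}\psi}\ \le\ \frac{\cE+1}4+16\cE+8\cE .
\]
Since $\|d\|\le\|d\|_v\le\sqrt{1+\tau}\,\|d\|$, this proves \eqref{stretch}.

If $\lambda\le1/2$, then $\log(\gamma_1/\gamma_2)\le2\lambda$, so one stretch with $\bar c=c$ covers all these steps and the theorem follows. If $\lambda>1/2$, then $\log2\le2\lambda$, and we use the stretches $2^j<\gamma_1r_k\le2^{j+1}$, $j\ge0$, with $\bar c=2^{-j}c$. The logarithm of \eqref{stretch} is at most $27\tau^{3/5}$ for every $\tau>0$, and
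$27\sum_{j\ge0}(2^{-j}cK)^{3/5}\le80(cK)^{3/5}\le110\,\cE_K$. $\Box$
\vskip5pt

A perturbation of $\gamma_1$ alone is not amplified. If $\gamma_1$ is lowered to $\tilde\gamma_1$, the runs coincide until the gradient norm falls below $1/\tilde\gamma_1$. Afterwards $\{y_k\}$ is gradient descent with steplength $\alpha\tilde\gamma_1$, and each step of $\{x_k\}$ differs from such a step by at most $\delta\alpha\Gamma$. Thus $\|x_K-y_K\|\le\Delta$.

The next theorem shows that a large amplification is possible only for perturbations much smaller than the radius $\alpha$. Its proof begins by comparing interpolated trajectories through approximate subgradients, in the manner of \cite{NSV}.

\begin{thm}\label{thm:sat}
Let Assumption \ref{A} hold. Then, for every $n$ and $K$,
\[
\|x_K-y_K\|\le4\Gamma^2(\Delta+\alpha\Gamma).
\]
\end{thm}
{\bf Proof.} We use scaled variables, so $\eta_k\le1$ and $r_k\le\Gamma$. Put $D=\|x_0-y_0\|$ and $t_k=\sum_{j<k}\eta_j$. For $t=t_k+s$ with $0\le s<\eta_k$, define
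\[
X(t)=x_k-sg_k,\qquad g(t)=g_k,\qquad \epsilon(t)=\tfrac s2(r_k^2-r_{k+1}^2).
\]
Define $Y(t),h(t),\tilde\epsilon(t)$ in the same way from the perturbed run. Convexity and \eqref{decr} give
\begin{equation}\label{eps}
0\le F(X(t))-F(x_k)+sr_k^2\le\epsilon(t).
\end{equation}
It follows that $F(z)\ge F(X)+g^T(z-X)-\epsilon$ for all $z$. Adding the same inequality for $Y$, we get $\frac{d}{dt}\|X-Y\|^2\le2(\epsilon+\tilde\epsilon)$ almost everywhere. The integrals of $\epsilon$ and $\tilde\epsilon$ are each at most $\Gamma^2/4$, so
\begin{equation}\label{XY}
\|X(t)-Y(t)\|\le D+\Gamma\qquad\text{for all }t\ge0 .
\end{equation}

It remains to compare the numbers of iterations that the runs need to reach time $t$. Summing \eqref{eps} over the steps shows that $\int_0^t\|g\|^2-[F(x_0)-F(X(t))]$ lies in $[0,\Gamma^2/2]$, and likewise for $Y$. By Lemma \ref{lem:turn}, $\|\nabla F\|\le\Gamma$ along $X$ and $Y$, so $|F(X)-F(Y)|\le\Gamma\|X-Y\|$ by convexity. Therefore
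\[
W(t)=\int_0^t(\|g\|^2-\|h\|^2)\qquad\text{satisfies}\qquad|W(t)|\le2\Gamma D+\tfrac32\Gamma^2 .
\]
Write $1/\eta(r)=\varphi(r^2)$. The derivative $\varphi'(z)$ is $1/(2\sqrt z)$ on $(1,\gamma_2^{-2})$, and we take it to be zero elsewhere. It has values in $[0,1/2]$ and total variation at most $1$. We have
\[
\frac1{\eta(\|g\|)}-\frac1{\eta(\|h\|)}=\omega W',\qquad
\omega=\int_0^1\varphi'\big(z\|g\|^2+(1-z)\|h\|^2\big)\,dz .
\]
As $\|g\|$ and $\|h\|$ are nonincreasing in $t$, the function $\omega$ also has values in $[0,1/2]$ and total variation at most $1$. Integration by parts gives $|\int_0^t\omega W'|\le\frac32\sup|W|$.

Let $t$ be the time at which the perturbed run completes $K$ steps, so $\int_0^t1/\tilde\eta(\|h\|)=K$. By \eqref{etas}, the number $K'=\int_0^t1/\eta(\|g\|)$ of steps made by $X$, which may be fractional, satisfies
\[
|K'-K|\le3\Gamma D+\tfrac94\Gamma^2+2\delta K .
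\]
Each step has length at most $\Gamma$. With \eqref{XY} we obtain
$\|x_K-y_K\|\le\Gamma|K'-K|+D+\Gamma\le4\Gamma^2(\Delta+\Gamma)$. $\Box$

\section{Sharpness of the bounds}\label{sec3}
We now construct a pair of runs that attains both the growth in Theorem \ref{thm:upper} and the scale $\alpha$ in Theorem \ref{thm:sat}. We prescribe the iterates and gradients first, and recover $F$ from the following lemma. The reduction of smooth to nonsmooth convex interpolation that it uses is standard, see \cite{THG}.

\begin{lem}\label{lem:interp}
Let $P_j,G_j\in\R^n$ and $Z_j=P_j-G_j/L$ for $1\le j\le J$. Suppose that
\begin{equation}\label{sep}
(G_l-G_{l+1})^T(Z_i-Z_j)\ge0\qquad\text{whenever } i\le l<j .
\end{equation}
Then some convex $F\ge0$ with $L$-Lipschitz gradient satisfies $\nabla F(P_j)=G_j$ for all $j$.
\end{lem}
{\bf Proof.} Put $G_{J+1}=0$, $a_l=G_l-G_{l+1}$ and
\[
f(z)=\sum_{l=1}^J\max\Big\{0,\ a_l^Tz-\min_{i\le l}a_l^TZ_i\Big\}.
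\]
At $Z_j$, the $l$-th term has the subgradient $a_l$ if $l\ge j$. By \eqref{sep}, it has the subgradient $0$ if $l<j$. Thus $L(P_j-Z_j)=G_j\in\partial f(Z_j)$. The Moreau envelope $F(x)=\min_z\{f(z)+\frac L2\|x-z\|^2\}$ is convex and nonnegative, with $L$-Lipschitz gradient. At $x=P_j$ the minimum is attained at $Z_j$, so $\nabla F(P_j)=G_j$. $\Box$
\vskip5pt

The two runs will follow thin helices. The run on the wider helix falls behind along the axis, and may then be given a slightly larger gradient. This leaves enough room in \eqref{coco} to push it further outward, so that it falls further behind.

\begin{thm}\label{thm:lower}
There is an absolute constant $\mu_0>0$ with the following property. Fix $\alpha,L>0$ and $0\le\gamma_2<\gamma_1$ with $c\le1$. Select one of the inputs $x_0$, $\alpha$ or, if it is positive, $\gamma_2$. For every sufficiently large $K$ there are a convex $F:\R^3\to[0,\infty)$ with $L$-Lipschitz gradient, a run of TRish, and a perturbed run differing only in the selected input, such that
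\[
\Delta\le\alpha\exp(-\mu_0\cE_K),\qquad\|x_K-y_K\|\ge\mu_0\lambda^4\alpha .
\]
Here $\Gamma\le2$ for the inputs $x_0$ and $\alpha$, and $\Gamma\le2\gamma_1/\gamma_2$ for the input $\gamma_2$.
\end{thm}
{\bf Proof.} We use scaled variables and identify $\R^3$ with $\R\times\mathbb C$. We choose a large absolute constant $M$, then a small absolute constant $\epsilon_0$, and then $K$ large. The constants in $O(\cdot)$ are absolute and do not depend on $M$ or $\epsilon_0$. Let $\epsilon=\epsilon_0\lambda$, $T=\lceil K/2\rceil$ and $m=K-T$. We number the iterates from $-m$ to $T$.

\emph{Step 1: the parameters.} For $k\le T$ put
\[
\psi=\Big(\frac\epsilon{cT}\Big)^{1/5},\qquad t_k=\epsilon^{-4}+c(T-k),\qquad\psi_k=\max\{\psi,t_k^{-1/4}\}.
\]
Take $K$ so large that $cT\ge\epsilon^{-4}$. Then $\psi_k$ is nondecreasing, $\psi_T=\epsilon$, and $\psi_k=\psi$ for $k\le0$. Moreover,
\begin{equation}\label{psi}
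\psi_{k+1}^4\le(1+2c\psi_k^4)\psi_k^4,\qquad
c\sum_{k=-m}^{T-1}\psi_k^5\le6\epsilon,\qquad
\sum_{l=i}^{j-1}\psi_l^2\le3(j-i)\psi_k^2\quad(i\le k\le j\le T).
\end{equation}
The first bound follows from $t_k/t_{k+1}\le1+2c/t_k$. The second follows from $cK\psi^5\le2\epsilon$ and $\int_{t_T}^\infty t^{-5/4}dt=4\epsilon$. In the third, the terms with $l<k$ are at most $\psi_k^2$. The average of the others is at most the average over $k\le l<T$, which is at most
$\psi^2+(t_k-t_T)^{-1}\int_{t_T}^{t_k}t^{-1/2}dt\le3\psi_k^2$.

Define $\zeta_0,\dots,\zeta_T\in\mathbb C$ and positive numbers $b_k,p_k$ by
\[
\zeta_T=\epsilon^4,\qquad\zeta_{k+1}=(1+c\psi_k^2+\ii c\psi_k)\zeta_k,\qquad b_k=|\zeta_k|,\qquad p_k=c\psi_kb_k .
\]
The argument of $\zeta_{k+1}/\zeta_k$ lies in $[0,c\psi_k]$, and
\begin{equation}\label{b}
1+c\psi_k^2\le b_{k+1}/b_k\le1+\tfrac32c\psi_k^2 .
\end{equation}
Backward induction with \eqref{psi} gives $b_k\le\psi_k^4$, hence $p_k\le c\psi_k^5$. Also
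\begin{equation}\label{b0}
b_0\le(1+c\psi^2)^{-T}\le\exp(-\epsilon_0^{2/5}\cE_K/4).
\end{equation}

\emph{Step 2: the directions.} For $0\le k<T$ let
\begin{gather*}
w_k=-120\,\ii\,\psi_k^2\,\zeta_k/b_k,\qquad w_k'=w_k-(\zeta_{k+1}-\zeta_k),\\
u_k=\big(\sqrt{1-|w_k|^2},\,w_k\big),\qquad v_k=\big(\sqrt{1-|w_k'|^2},\,w_k'\big).
\end{gather*}
Since $|w_k'|^2-|w_k|^2=240\psi_k^2p_k+(1+\psi_k^2)p_k^2$, we have
\[
u_k-v_k=(\sigma_k,\ \zeta_{k+1}-\zeta_k),\qquad120\psi_k^2p_k\le\sigma_k=O(\psi_k^2p_k),\qquad\|u_k-v_k\|\le2p_k .
\]
Let $\xi_0=60\psi_0b_0$, $\xi_{k+1}=\xi_k+\sigma_k$ and $d_k=(\xi_k,\zeta_k)$, so that $d_{k+1}=d_k+u_k-v_k$. By \eqref{psi} and \eqref{b}, we have $\psi_{k+1}b_{k+1}\le\psi_kb_k+2\psi_k^2p_k$ and $\sigma_k=O(\epsilon(b_{k+1}-b_k))$. Induction gives
\begin{equation}\label{lag}
60p_k/c=60\psi_kb_k\le\xi_k\le b_k .
\end{equation}
For $-m\le k<0$ set $u_k=v_k=u_0$, $w_k=w_0$ and $p_k=0$.

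\emph{Step 3: the two runs.} For $-m\le k<T$ the gradients at $x_k$ and $y_k$ will be
\[
g_k=r_ku_k,\quad h_k=(r_k+p_k)v_k,\qquad\text{where}\quad r_{T-1}=1,\quad r_k=r_{k+1}+p_{k+1}+Mc\psi_k^5 .
\]
By \eqref{psi}, their norms lie between $1$ and $1+6(M+1)\epsilon\le1+\lambda/2$, so they are in Case 2. Put $\rho=100b_0$. By \eqref{b0}, $\rho\le\psi^2$ for large $K$. Set $x_{-m}=0$ and perturb the selected input as follows.
\begin{itemize}
\item For the initial iterate, take $y_{-m}=\rho u_0$.
\item For $\alpha$, take $y_{-m}=0$ and $\tilde\alpha=1-\rho/m$.
\item For $\gamma_2$, take $y_{-m}=0$ and $\tilde\gamma_2=\gamma_2/(1+\rho)$. Redefine $r_{-m}=1/\tilde\gamma_2$, and let $r_{-m+1},\dots,r_{-1}$ decrease in equal steps from $1/\gamma_2$ to the value $r_{-1}$ above. The first step of the unperturbed run then has length $1+\rho$, and all other steps of both runs have length $1$.
\end{itemize}
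Define $x_k,y_k$ by applying the respective TRish steps to $g_k,h_k$. In all three cases, $\|y_k-x_k\|\le\rho$ for $k\le0$ and $y_0-x_0=\rho u_0$. For large $K$ we also have $0\le r_k-r_{k+1}\le c\psi^2$ when $k\le-2$, because $\psi^2$ is of order $K^{-2/5}$.

For $k\ge0$ we have $y_k-x_k=d_k+o_k$. Here $o_k=\rho(u_0-d_0/\rho)$, with the additional term $\frac\rho m\sum_{j=0}^{k-1}v_j$ when $\alpha$ is perturbed. Thus $\|o_k\|=O(\rho)$, and $o_k$ is a positive combination of vectors within distance $1/10$ of $e_1$.

\emph{Step 4: the function.} We apply Lemma \ref{lem:interp}, with $L=c$, to the list
\[
(y_{-m},h_{-m}),\ (x_{-m},g_{-m}),\ \dots,\ (y_{T-1},h_{T-1}),\ (x_{T-1},g_{T-1}).
\]
The differences of consecutive gradients are $a_k=h_k-g_k$ and $a_k'=g_k-h_{k+1}$. For $k<0$ we have $a_k=0$. For $k\ge0$ we have $a_k=p_ku_k-\|h_k\|(u_k-v_k)$ with $\|h_k\|\le2$, so
\begin{equation}\label{a}
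e_1^Ta_k\ge p_k/2,\qquad\|a_k\|\le5p_k .
\end{equation}
For $k\le-2$, $a_k'$ is a nonnegative multiple of $u_0$ of norm at most $c\psi^2$. For $k\ge-1$ we have $a_k'=Mc\psi_k^5u_k+\|h_{k+1}\|(u_k-v_{k+1})$. Step 1 gives $|w_k-w_{k+1}'|=O(c\psi_k^3)$. Both $w_k$ and $w_{k+1}'$ are $O(\psi_k^2)$, so $e_1^T(u_k-v_{k+1})=O(c\psi_k^5)$. Hence
\begin{equation}\label{aprime}
e_1^Ta_k'\ge(M/2-O(1))\,c\psi_k^5,\qquad\|a_k'\|=O(c\psi_k^3).
\end{equation}

Put $z_k=x_k-g_k/c$ and $z_k'=y_k-h_k/c$. These estimates give
\begin{align*}
z_k'-z_k&=y_k-x_k-a_k/c=O(\psi_k^2),\\
z_k-z_{k+1}&=x_k-x_{k+1}-(a_k'+a_{k+1})/c=e_1+O(\psi_k^2).
\end{align*}
By \eqref{psi}, there is an absolute constant $C$ such that
\begin{equation}\label{cone}
\Big\|\frac{\hat z_i-\hat z_j}{j-i}-e_1\Big\|\le C\psi_k^2
\qquad\text{for } i\le k\le j,\quad i<j,\quad \hat z_i\in\{z_i,z_i'\},\quad \hat z_j\in\{z_j,z_j'\}.
\end{equation}
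For $M$ large and then $\epsilon_0$ small, \eqref{a} and \eqref{aprime} show that both $a=a_k$ and $a=a_k'$ satisfy $e_1^Ta\ge C\psi_k^2\|a\|$. The same holds for nonnegative multiples of $u_0$. So \eqref{cone} gives $a^T(\hat z_i-\hat z_j)\ge0$, which is \eqref{sep} for all pairs of points with different iteration indices.

The remaining case of \eqref{sep} is $a_k^T(z_k'-z_k)\ge0$ for $k\ge0$. By \eqref{a}, $e_1^Ta_k\ge\|a_k\|/10$, so $a_k^To_k\ge0$. Further, $w_k$ is orthogonal to $\zeta_k$, and the inner product of $\zeta_{k+1}-\zeta_k$ with $\zeta_k$ is $c\psi_k^2b_k^2=p_k^2/c$. With \eqref{lag} and \eqref{a} we obtain
\[
a_k^T(z_k'-z_k)\ge a_k^Td_k-\frac{\|a_k\|^2}c
=(e_1^Ta_k)\xi_k-\|h_k\|\frac{p_k^2}c-\frac{\|a_k\|^2}c\ge(30-2-25)\frac{p_k^2}c\ge0 .
\]

Lemma \ref{lem:interp} now provides $F$, and $\{x_k\}$, $\{y_k\}$ are the runs of TRish on it. For large $K$,
\[
\|y_T-x_T\|\ge|\zeta_T|-O(\rho)\ge\epsilon_0^4\lambda^4/2,\qquad
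\Delta=O(K\Gamma\rho)\le\exp(-\epsilon_0^{2/5}\cE_K/5).
\]
The bounds on $\Gamma$ follow from Step 3. $\Box$
\vskip5pt

By Theorems \ref{thm:upper} and \ref{thm:lower}, for $n\ge3$ and large $K$ the logarithm of the worst-case amplification lies between $\frac12\mu_0\cE_K$ and $111\,\cE_K$. Both exponents in \eqref{EK} are therefore exact. In particular, no bound polynomial in $K$ holds, however small the fixed steplength is and however close $\gamma_2$ is to $\gamma_1$. When $x_0$ or $\alpha$ is perturbed, all steps in the example are in Case 2, so the lower bound also holds for normalized gradient descent.

\section{TRish with sampled gradients}\label{sec4}
We now take $g_k=|S_k|^{-1}\sum_{i\in S_k}\nabla F_i(x_k)$, with $S_k$ drawn uniformly without replacement. TRish\_AS \cite[section 3]{BMR} changes $|S_k|$ only when an inner product test or an orthogonality test fails. These tests compare sample variances of the $\nabla F_i(x_k)$ with the size of $g_k$, or of an average of recent $g_j$, using tolerances $\theta,\nu>0$. They are passed whenever all the gradients involved are close enough to one nonzero vector. Taking all $F_i=F$, we see that Theorem \ref{thm:lower} applies to TRish\_AS.

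To separate sensitivity from the randomness of the samples, we give both runs the same samples and hyper-parameters, and consider
\[
A_K=\limsup_{y_0\to x_0}\frac{\|x_K-y_K\|}{\|x_0-y_0\|}.
\]

\begin{thm}\label{thm:sample}
\begin{enumerate}
\item Let Assumption \ref{A} hold, and let $J_K$ be the number of Case 2 steps among the first $K$ steps. Then $A_K\le\exp(cJ_K/4)$.
\item Let $\mu_1=104^{-2}$. Fix $\alpha,L>0$ and $0\le\gamma_2<\gamma_1$ with $c\le1$, integers $s,K\ge1$, and $\theta,\nu>0$. There are a problem \eqref{problem} in $\R^2$ satisfying Assumption \ref{A} and a point $x_0$ such that TRish with sample size $s$ has
\[
A_K\ge\tfrac12\exp(\mu_1cK/s)\qquad\text{with probability at least }1-\exp(-\mu_1cK/s).
\]
If $s\ge2$, the same holds for TRish\_AS with initial sample size $s$, and all its tests are passed during these $K$ steps.
\end{enumerate}
\end{thm}
{\bf Proof.} 1. Apply the differentiation argument of Theorem \ref{thm:upper} to the sampled function. By \eqref{lin}, every step is an $e^{c/4}$-Lipschitz map. In Cases 1 and 3 the step is locally a gradient step with constant steplength, hence locally nonexpansive.

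2. We use scaled variables. Let $N=2s$, $x_0=0$, and let $\sigma>0$ be small. We start from
\[
Q_i(x)=\frac\sigma{2K}\|x\|^2+\beta_i\,e_1^Tx,\qquad\beta_1=1-\sigma+3s\sigma,\qquad\beta_i=1-\sigma\quad(i\ge2).
\]
For these functions the possible iterates $x_0,\dots,x_K$ form a finite set $\mathcal P\subset[-K,0]\times\{0\}$. If $1\in S_k$, then $\|g_k\|\in[1+\sigma,1+2\sigma]$, which is inside Case 2. Otherwise $\|g_k\|\in[1-2\sigma,1-\sigma]$, which is Case 1. Each alternative has probability $1/2$, independently of the past. As $\sigma\to0$, all $\nabla Q_i$ tend to $e_1$ uniformly on $\mathcal P$, so all tests are passed for small $\sigma$.

We now change the Hessians on $\mathcal P$ without changing the gradients there. Let $v=(1,1)^T$, $w=(1,2)^T$, $\kappa=c/(104s)$, and
\begin{gather*}
H_1=\kappa ww^T+s\kappa vv^T,\qquad H_i=\kappa ww^T\quad(i\ge2),\\
F_i(x)=Q_i(x)+\frac12\sum_{P\in\mathcal P}\chi(\|x-P\|)\,(x-P)^TH_i(x-P).
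\end{gather*}
Here $\chi(r)=\chi_0(\epsilon\log(r/\bar r))$ and $\chi(0)=1$, where $\chi_0:\R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The radius $\bar r$ is so small that the supports of the terms are disjoint. Since $r|\chi'(r)|+r^2|\chi''(r)|=O(\epsilon)$, we have $\nabla^2F_i=(\sigma/K)I+\chi H_i+O(\epsilon)$. Also $\|H_i\|\le7c/104$. Assumption \ref{A} therefore holds when $\sigma$, and then $\epsilon$, are small.

As $\sigma\to0$, the Jacobians of a Case 1 step and of a Case 2 step tend uniformly on $\mathcal P$ to
\[
I-\kappa ww^T\qquad\text{and}\qquad I-\kappa e_2e_2^T(ww^T+vv^T).
\]
Let $d_k$ evolve under these limit matrices from $d_0=(1,-1)^T$. In the coordinates $p=v^Td$, $q=-w^Td$, it starts at $(0,1)$, and the matrices send $(p,q)$ to
\[
(p+3\kappa q,\ q-5\kappa q)\qquad\text{and}\qquad\big(p-\kappa(p-2q),\ q+2\kappa(p-2q)\big).
\]
Both maps preserve $p,q\ge0$. The quantity $\ell=13p+7q=(6,-1)\,d$ changes by $4\kappa q$ and by $\kappa(p-2q)$, respectively. Hence $R_k=\ell_{k+1}/\ell_k-1$ satisfies $|R_k|\le\kappa$ and $\Ek[R_k]=\kappa(p+2q)/(2\ell_k)\ge\kappa/26$. It follows that
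\[
\Ek[\ell_k/\ell_{k+1}]\le\Ek[1-R_k+2R_k^2]\le1-\kappa/52 .
\]
Thus $\E[\ell_0/\ell_K]\le e^{-\kappa K/52}$. By Markov's inequality, $\ell_K\ge e^{\kappa K/104}\ell_0$ with probability at least $1-e^{-\kappa K/104}$. Finally, $\|d_K\|/\|d_0\|\ge(7/\sqrt{74})\,\ell_K/\ell_0$ and $7/\sqrt{74}>1/2$. There are finitely many sample sequences, so the claim holds for the true Jacobians when $\sigma$ is small. $\Box$
\vskip5pt

In this example the step direction never changes, and the growth comes from switching between Case 1 and Case 2. Exact gradients exclude such switching because their norms are monotone, but arbitrarily small noise allows it.

The exact versions of the tests do limit the number of Case 2 steps. They give $\Ek[\|g_k\|^2]\le M_2\|\nabla F(x_k)\|^2$ with $M_2=1+\theta^2+\nu^2$ \cite[Lemma 3.1]{BBN}. Suppose also that $g_k$ is unbiased, $(\gamma_2/\gamma_1)^2>1-1/(4M_2)$ and $\alpha<1/(4\gamma_2LM_2)$. Then the proof of \cite[Theorem 2.3]{BMR} gives
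\[
\sum_{k\ge0}\E[\|\nabla F(x_k)\|^2]\le\frac{4\gamma_2}{\alpha\gamma_1^2}\,(F(x_0)-\inf F).
\]
Since $J_K\le\gamma_1^2\sum_k\|g_k\|^2$, Item 1 of Theorem \ref{thm:sample} yields
\[
\E\Big[\sup_{K\ge0}\log A_K\Big]\le\gamma_1\gamma_2LM_2\,(F(x_0)-\inf F).
\]
Under these conditions the amplification on a fixed problem is almost surely bounded in $K$. This is consistent with the examples above, whose initial optimality gap grows with $K$.

\section{Conclusions}\label{sec5}
With exact gradients, the worst-case sensitivity of TRish and of gradient clipping on smooth convex problems is $\exp(\Theta(K^{3/5}))$. An extremely small change of $\alpha$ or $\gamma_2$ can move the output by a fixed fraction of the trust-region radius. Above that scale, the output obeys the same bound as gradient descent, up to a factor independent of $K$. With mini-batches the sensitivity can be exponential in $K$, whatever the tolerances of the tests.

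These are worst-case statements: the examples depend on $K$, and the absolute constants have not been optimized. We leave open the growth rate for exact gradients in dimension two, and the sharp dependence on the sample size in Theorem \ref{thm:sample}.

\end{document}
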